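\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}_\Omega}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\vk}{\bm{k}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vg}{\bm{\gamma}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Width-1 Sampling Theorem for Implicit Neural Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An implicit neural representation (INR) models an image by a neural network whose input is a spatial location. Najaf and Ongie showed that an image given by one ReLU unit with Fourier features of bandwidth $K_0$ is recovered exactly from its Fourier coefficients up to frequency $3K_0$, when an INR is trained with a modified weight decay penalty. Their proof uses convex duality over a space of measures. We give a proof in two elementary steps. Completing a square shows that all units of an optimal network have proportional Fourier samples. Monotonicity of the ReLU then shows that the units themselves are proportional. The argument covers every dimension and training width, and it lowers the required cutoff from $3K_0$ to $K_0$. Examples show that this cutoff is optimal, and that the guarantee does not extend to standard weight decay or to all width-2 images.
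\end{abstract}

\section{Introduction}
Imaging systems such as MRI scanners observe finitely many Fourier coefficients of a function of a continuous variable. An \emph{implicit neural representation} (INR) reconstructs this function without a pixel grid, by fitting a network that maps coordinates to intensities. A common design feeds sines and cosines of the coordinates into a ReLU network \cite{tancik}. It is natural to ask how many coefficients such a network needs in order to return the true image.

Najaf and Ongie answered this question for images realized by a single unit \cite[Theorem 1]{NO24}. If the features have frequencies at most $K_0$ and all coefficients up to frequency $3K_0$ are observed, then every global minimizer of a modified weight decay objective realizes the true image. The proof is outlined in \cite{NO24} and given in \cite{NO25}, and it is the only proof we know of. It reduces weight decay to a weighted $\ell^1$ penalty as in \cite{savarese}, relaxes the problem to one over signed measures, passes to a semi-infinite dual program, and constructs a dual certificate in the manner of \cite{CFG}. The authors also report that algebraic facts about zero sets of trigonometric polynomials \cite{OJ} are central to the key proofs of \cite{NO25}. (We rely here on the account in the main text of \cite{NO25}, and have not consulted its appendices.)

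We replace these steps by one identity and one pointwise inequality, applied directly to the finite network. The inequality says that the ReLU is nondecreasing and $1$-Lipschitz, and its use to identify a neuron from its moments is not new. It underlies the GLMtron algorithm \cite{KKKS}, and Diakonikolas et al.\ use it to show that a ReLU is determined by its Chow parameters \cite[Section 5]{DGKKS}. Positive parts of linear combinations of moment functions also appear in constrained approximation \cite{MSSW}. Likewise, the unit vector $\vq$ in our identity plays the role of the dual certificate of \cite{NO24,NO25}.

Our contribution is to observe that these two ingredients alone prove the theorem, and that they need only the coefficients up to frequency $K_0$. The complete proof is in Section~\ref{sec:theory} and invokes no earlier results. Section~\ref{sec:examples}, on which the proof does not depend, examines the hypotheses.

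\section{Problem formulation}
For a finite set $\Omega\subset\Z^d$ and a continuous function $f:[0,1]^d\to\R$, write
\[
\hat f[\vk]=\int f(\vx)e^{-2\pi i\vk^\top\vx}\,d\vx,
\qquad \F f=(\hat f[\vk])_{\vk\in\Omega}.
\]
Integrals in $\vx$ are over $[0,1]^d$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. Given data $\vy=\F f$, an INR $f_\theta$ and a regularizer $R$, the training problem is
\begin{equation}\label{eq:train}
\min_\theta R(\theta)\quad\text{s.t.}\quad \F f_\theta=\vy .
\end{equation}
A \emph{function space minimizer} is a function $f_\theta$ for which $\theta$ is a global minimizer of \eqref{eq:train}.

\subsection{INR Architecture}
Fix $\vk_1,\dots,\vk_p\in\Z^d$ and put $\Omega_0=\{\bm0,\pm\vk_1,\dots,\pm\vk_p\}$. The feature map $\vg:\R^d\to\R^D$, with $D=2p+1$, has entries
\[
1,\quad \sqrt2\cos(2\pi\vk_j^\top\vx),\quad \sqrt2\sin(2\pi\vk_j^\top\vx)\qquad(1\le j\le p).
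\]
The functions $\vw^\top\vg$ with $\vw\in\R^D$ make up the vector space $\gT$ of real trigonometric polynomials with frequency support in $\Omega_0$. With $[t]_+=\max\{t,0\}$, an INR of width $W$ and parameters $\theta=((a_i,\vw_i))_{i=1}^W$ is
\[
f_\theta=\sum_{i=1}^W a_i[\tau_i]_+,\qquad \tau_i=\vw_i^\top\vg\in\gT .
\]
In \cite{NO24}, $\Omega_0$ is the cube $\{\vk\in\Z^d:\|\vk\|_\infty\le K_0\}$, and $3\Omega_0$ denotes the cube with cutoff $3K_0$. Our proof allows any $\Omega_0$ of the above form.

\subsection{Generalized Weight Decay Regularization}
The regularizers of \cite{NO24} have the form
\[
R(\theta)=\frac12\sum_{i=1}^W\bigl(a_i^2+\eta(\vw_i)^2\bigr).
\]
\emph{Standard weight decay} takes $\eta(\vw)=\|\vw\|$. \emph{Modified weight decay} takes $\eta(\vw)=\|\F[\vw^\top\vg]_+\|$, so that
\begin{equation}\label{eq:R}
R(\theta)=\frac12\sum_{i=1}^W\bigl(a_i^2+\|\F[\tau_i]_+\|^2\bigr).
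\end{equation}
Unless stated otherwise, $R$ is given by \eqref{eq:R}. Since $f_\theta$ and \eqref{eq:R} depend on $\vw_i$ only through $\tau_i$, we specify a network by the pairs $(a_i,\tau_i)$.

\section{Theory}\label{sec:theory}
We first rewrite the penalty in a form that exposes its minimizers. We then show that a unit is determined by its samples, and combine the two facts.

\subsection{Modified Weight Decay Aligns the Units}
\begin{lemma}\label{lem:square}
For every $\theta$ and every unit vector $\vq\in\mathbb{C}^{\Omega}$,
\[
R(\theta)=\re\langle\F f_\theta,\vq\rangle+\frac12\sum_{i=1}^W\bigl\|\F[\tau_i]_+-a_i\vq\bigr\|^2 .
\]
\end{lemma}
\begin{proof}
The $i$th square equals
\[
\|\F[\tau_i]_+\|^2+a_i^2-2\re\langle a_i\F[\tau_i]_+,\vq\rangle .
\]
Sum over $i$ and use $\sum_i a_i\F[\tau_i]_+=\F f_\theta$.
\end{proof}

\subsection{Samples on $\Omega_0$ Determine a Unit}
\begin{lemma}\label{lem:inj}
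Let $\Omega\supseteq\Omega_0$ and $\sigma,\tau\in\gT$. If $\F[\sigma]_+=\F[\tau]_+$, then $[\sigma]_+=[\tau]_+$.
\end{lemma}
\begin{proof}
Put $h=[\sigma]_+-[\tau]_+$. The ReLU is nondecreasing and $1$-Lipschitz, so $h^2\le h\cdot(\sigma-\tau)$ pointwise. Since $\hat h$ vanishes on $\Omega_0$, the function $h$ is orthogonal to $\gT$, which contains $\sigma-\tau$. Hence
\[
\int h^2\,d\vx\le\int h\cdot(\sigma-\tau)\,d\vx=0,
\]
and $h=0$ by continuity.
\end{proof}

\subsection{Exact Recovery of Width-1 INRs}
Because $3\Omega_0\supseteq\Omega_0$, the next result contains \cite[Theorem 1]{NO24}. It also contains the version in \cite[Theorem 1]{NO25}.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $f=a[\tau]_+$, where $a\in\R$ and $\tau\in\gT$. Suppose $\Omega\supseteq\Omega_0$ and $\vy=\F f$. Then, for every training width $W\ge1$, $f$ is the unique function space minimizer of \eqref{eq:train} with modified weight decay.
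\end{theorem}
\begin{proof}
If $f=0$, then $\theta=0$ is feasible with cost $0$, so every minimizer has all $a_i=0$ and realizes $f$. Suppose $f\ne0$. Negating $f$ and all the $a_i$ preserves the problem, so we may take $a>0$. The zero-frequency entry of $\F[\tau]_+$ is $\int[\tau]_+>0$. After moving a positive factor between $a$ and $\tau$, we may therefore assume that $\vq:=\F[\tau]_+$ is a unit vector.

Now $\vy=a\vq$, so by Lemma~\ref{lem:square} every feasible $\theta$ satisfies
\[
R(\theta)=a+\frac12\sum_{i=1}^W\bigl\|\F[\tau_i]_+-a_i\vq\bigr\|^2 .
\]
The sum vanishes for the network with $(a_1,\tau_1)=(\sqrt a,\sqrt a\,\tau)$ and all other units zero, and this network realizes $f$. Thus $f$ is a function space minimizer, and every minimizer $\theta$ satisfies
\begin{equation}\label{eq:aligned}
\F[\tau_i]_+=a_i\F[\tau]_+\qquad\text{for all } i.
\end{equation}

At frequency zero, \eqref{eq:aligned} reads $\int[\tau_i]_+=a_i\int[\tau]_+$, so $a_i\ge0$. The right side of \eqref{eq:aligned} is then $\F[a_i\tau]_+$, and Lemma~\ref{lem:inj} gives $[\tau_i]_+=a_i[\tau]_+$. Hence $f_\theta=(\sum_i a_i^2)[\tau]_+$. The constraint $\F f_\theta=a\vq$ forces $\sum_i a_i^2=a$, so $f_\theta=f$.
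\end{proof}

For cubes, this reduces the sufficient number of samples from $(6K_0+1)^d$ to $(2K_0+1)^d$, which is the dimension of $\gT$.

\emph{Remark.} The argument also covers the infinite-width problem of \cite{NO24}. There one minimizes $\int\eta\,d|\mu|$ over finite signed measures $\mu$ on $\{\vw:\|\vw\|=1,\ \eta(\vw)>0\}$, subject to $\F f_\mu=\vy$, where $f_\mu=\int[\vw^\top\vg]_+\,d\mu(\vw)$. If $f=0$, the only minimizer is $\mu=0$. Otherwise normalize as above and write $d\mu=s\,d|\mu|$ with $s=\pm1$. For feasible $\mu$, the cost minus $a$ equals
\[
\int\bigl(\eta(\vw)-s(\vw)\re\langle\F[\vw^\top\vg]_+,\vq\rangle\bigr)\,d|\mu|(\vw).
\]
The integrand is nonnegative by Cauchy--Schwarz, and the integral vanishes for a point mass realizing $f$. So a minimizer has $\F[\vw^\top\vg]_+=s(\vw)\eta(\vw)\vq$ for $|\mu|$-almost every $\vw$. As after \eqref{eq:aligned}, each such unit is a multiple of $[\tau]_+$. Then so is $f_\mu$, and the constraint gives $f_\mu=f$.

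\section{Examples}\label{sec:examples}
We now test the hypotheses of Theorem~\ref{thm:main} on explicit images.

\subsection{Failure with Fewer Samples}
Among symmetric sampling sets, the condition $\Omega\supseteq\Omega_0$ cannot be weakened. For cubes, the optimal cutoff is therefore exactly $K_0$.

\begin{proposition}
Suppose $\Omega=-\Omega$ and $\Omega\not\supseteq\Omega_0$. Let $f\equiv1$ and $\vy=\F f$. Then, for every $W\ge1$, problem \eqref{eq:train} has a function space minimizer other than $f$.
\end{proposition}
\begin{proof}
If $\bm0\notin\Omega$, then $\vy=\bm0$ and the zero function is a minimizer. Otherwise $\|\vy\|=1$, and Lemma~\ref{lem:square} with $\vq=\vy$ gives $R\ge1$ on the feasible set. Choose $\vk\in\Omega_0\setminus\Omega$ and put $g=1+\cos(2\pi\vk^\top\vx)\ge0$. The single unit $(1,g)$ is feasible, has cost $1$, and realizes $g\ne f$.
\end{proof}

\subsection{Failure for Standard Weight Decay and for Width 2}
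It is conjectured in \cite{NO24} that the theorem holds with standard weight decay, and that with either penalty a cutoff proportional to the width of the image suffices in the infinite-width problem. Read as statements about all images and all sufficiently large training widths, both conjectures fail for every finite cutoff. Part (b) below adapts the familiar obstruction to super-resolving nearby spikes of opposite sign (cf.\ \cite{CFG}).

\begin{proposition}\label{prop:fail}
Let $\Omega_0$ and $\Omega$ be the cubes with cutoffs $K_0\ge1$ and $K\ge1$, and let $W\ge|\Omega|$. Put
\[
b(\vx)=[\cos(2\pi x_1)-\cos(\pi\delta)]_+ .
\]
For all sufficiently small $\delta>0$, the image $f$ is not a function space minimizer of \eqref{eq:train} with $\vy=\F f$ in either of these cases:
\begin{itemize}
\item[(a)] $f=b$, with standard weight decay;
\item[(b)] $f=b-b(\cdot-\delta\bm e_1)$, with either penalty.
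\end{itemize}
\end{proposition}
\begin{proof}
By conjugate symmetry, the vectors $\F[\vw^\top\vg]_+$ span a real vector space of dimension at most $|\Omega|$. Fix a basis $\F[\bm v_j^\top\vg]_+$ of this space, and let $c_j$ be the coordinates of $\vy$. The network with parameters $(\operatorname{sign}(c_j)\sqrt{|c_j|},\sqrt{|c_j|}\,\bm v_j)$ is feasible and has cost $\frac12\sum_j|c_j|(1+\eta(\bm v_j)^2)$. So every minimizer satisfies
\begin{equation}\label{eq:cheap}
R(\theta)\le C\max_{\vk\in\Omega}|\hat f[\vk]|,
\end{equation}
with $C$ independent of $\delta$. Suppose some minimizer has $f_\theta=f$. We use the facts that $\sum_i|a_i|\eta(\vw_i)\le R(\theta)$, that $\|\vg(\vx)\|=\sqrt D$, and that for $\delta<1/2$ the function $b$ is positive exactly on the slab $|x_1|<\delta/2$ (mod $1$).

(a) Each unit satisfies $[\tau_i]_+\le\sqrt D\|\vw_i\|$, and $|\hat b[\vk]|\le\delta\|b\|_\infty$. By \eqref{eq:cheap},
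\[
\|b\|_\infty\le\sqrt D\,R(\theta)\le C\sqrt D\,\delta\,\|b\|_\infty ,
\]
which is false for small $\delta$.

(b) Let $m=\int b>0$. The two bumps are positive on disjoint slabs, so $\int|f|=2m$. For $\vk\in\Omega$ we have
\[
|\hat f[\vk]|\le|1-e^{-2\pi i\delta\vk^\top\bm e_1}|\,m\le2\pi K\delta m .
\]
Both penalties satisfy $\int[\tau_i]_+\le\sqrt D\,\eta(\vw_i)$; for the modified penalty this holds because $\bm0\in\Omega$. By \eqref{eq:cheap},
\[
2m=\int|f|\le\sqrt D\,R(\theta)\le 2\pi CK\sqrt D\,\delta m ,
\]
which is again false for small $\delta$.
\end{proof}

The same estimates hold with sums over units replaced by integrals and $R(\theta)$ by $\int\eta\,d|\mu|$, so Proposition~\ref{prop:fail} also applies at infinite width. These examples use narrow bumps. They do not conflict with the successful recovery of random images reported in \cite{NO24,NO25}.

\section{Conclusion}
The width-1 sampling theorem of Najaf and Ongie follows from completing a square and from monotonicity of the ReLU. This proof also gives the optimal sampling set, namely the frequency set of the features themselves. Guarantees for standard weight decay, or for wider images with weights of both signs, require further assumptions on the image. Identifying such assumptions is a natural next step.

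\end{document}
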